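# The Price of Calibration in Updating Sets of Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Grünwald and Halpern showed that an agent who updates a set $\mathcal P$ of probability distributions in a calibrated way may be unable to make a priori minimax-optimal decisions. We determine how much she can be forced to lose. Let $\mathcal P$ be a closed convex set of distributions on a finite space, with total variation diameter $\epsilon$ and dimension $k$. Let losses lie in $[0,1]$ and depend on a variable with $m$ possible values. For every fixed $m\ge2$, the worst-case price of calibration is of order $\min\{k\epsilon,\epsilon^{2/m}\}$, whereas an uncalibrated rule need never lose more than $\epsilon$. The lower bound holds even if the update is randomized and chosen with knowledge of the loss function. The upper bound is attained by one deterministic, sharply calibrated rule, for all loss functions at once. With no bound on the dimension, the worst-case price tends to zero if and only if $m=o(\log(1/\epsilon))$.

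## 1 INTRODUCTION

Consider an agent who sees the value of a random variable $X$ and must then take an action whose loss depends on another variable $Y$. All she knows about their joint distribution is that it belongs to a set $\mathcal P$. She updates $\mathcal P$ and chooses the action that is best in the worst case over the updated set. How does she fare, compared with an agent who commits to the best worst-case plan before seeing $X$?

If $\mathcal P$ has a single element and she updates by conditioning, she does equally well. For larger sets, conditioning can widen the range of probabilities for $Y$, an effect known as *dilation* [Seidenfeld and Wasserman 1993]. Grünwald and Halpern [2008, 2011] (GH in what follows) explained the resulting loss in terms of games against a bookie. They also studied a natural remedy, *$\mathcal C$-conditioning*, in which the agent conditions only on the cell of a partition $\mathcal C$ that contains her observation. They tied it to *calibration* [Dawid 1982], the requirement that the distribution of $Y$, given that the agent announces a set $R$, really lies in $R$. The calibrated rules that cannot be made narrower are all of this form. Yet GH showed, using the Monty Hall problem and a variant of it, that there may be no partition that leads to minimax-optimal decisions.

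Later work has clarified when such conflicts occur. Van Ommen et al. [2016] characterize minimax updates for generalized Monty Hall problems. Fröhlich and Williamson [2024] find that optimal imprecise forecasts need not be calibrated under their decision-theoretic definitions either. Consistency with an a priori plan is guaranteed if $\mathcal P$ is rectangular [Epstein and Schneider 2003], and can be restored by letting the update depend on the decision problem [Hanany and Klibanoff 2007; Lim and Park 2026]. Iancu, Petrik, and Subramanian [2015] quantify how well time-consistent risk measures approximate time-inconsistent ones. As far as we know, no earlier work determines how much the best calibrated update can lose.

One might hope that the conflict is mild when $\mathcal P$ is small. Suppose that any two members of $\mathcal P$ agree to within $\epsilon$ on every event. An agent who conditions just one member of $\mathcal P$ then loses at most $\epsilon$. Can a calibrated agent do as well, up to a constant factor?

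We show that she can if $Y$ is binary, and in general cannot otherwise. For losses in $[0,1]$ and $m$ values of $Y$, every calibrated rule can be forced to lose a constant times $\epsilon^{2/m}$. This happens even though the marginals of $X$ and $Y$ are both known exactly. The constant does not depend on $m$, so a set whose diameter is exponentially small in $m$ can carry a price bounded away from zero.

We then show that the exponent $2/m$ is exact. For every closed convex $\mathcal P$, there is a partition, not depending on the loss function, for which conditioning is sharply calibrated and loses $O(m^5\epsilon^{2/m})$. This adds a guarantee of optimal order, for fixed $m$, to GH's theorem that sharply calibrated rules exist. Finally, both bounds extend to take account of the dimension $k$ of $\mathcal P$. Ordinary conditioning has the optimal worst-case order as long as $k\le\epsilon^{-(m-2)/m}$.

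## 2 NOTATION AND DEFINITIONS

**Preliminaries:** The variables $X$ and $Y$ take values in finite sets $\mathcal X$ and $\mathcal Y$, with $|\mathcal Y|=m\ge2$. We write $\Delta(S)$ for the set of distributions on $S$, and view $\Delta(\mathcal Y)$ as a subset of $\mathbb R^m$. Throughout, $\mathcal P\subseteq\Delta(\mathcal X\times\mathcal Y)$ is nonempty, closed, and convex. We discard any $x$ that has probability 0 under all of $\mathcal P$. The *dimension* of $\mathcal P$ is that of its affine hull, and its *diameter* is
$$\max_{\Pr,\Pr'\in\mathcal P}\tfrac12\|\Pr-\Pr{}'\|_1 .$$
For nonempty $S\subseteq\mathcal X$, let
$$Q_S=\{\Pr(Y\in\cdot\mid X\in S):\Pr\in\mathcal P,\ \Pr(X\in S)>0\}.$$
This set is convex because $\mathcal P$ is. Its closure is denoted $\overline Q_S$.

**Loss Functions and Decision Rules:** A *loss function* is a map $L:\mathcal Y\times\mathcal A\to[0,1]$, where $\mathcal A$ is any finite set of actions. A *decision rule* is a map $\delta:\mathcal X\to\Delta(\mathcal A)$, and $L_\delta(x,y)=\sum_a\delta(x)(a)L(y,a)$. The *excess loss* of $\delta$ is
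$$\max_{\Pr\in\mathcal P}E_{\Pr}[L_\delta]-\min_{\delta'}\max_{\Pr\in\mathcal P}E_{\Pr}[L_{\delta'}].$$
It is zero exactly when $\delta$ is *a priori minimax optimal*.

**Update Rules and Calibration:** An *update rule* $\Pi$ assigns to $\mathcal P$ and $x$ a nonempty set $\Pi(\mathcal P,x)\subseteq\Delta(\mathcal Y)$, the *announced set*. (GH's rules output joint distributions. Decisions and calibration depend only on the marginals on $\mathcal Y$, so we keep only these, also when comparing rules.) A decision rule is *based on* $\Pi$ if it always uses a randomized action that minimizes the supremum of the expected loss over the announced set. Our results hold however ties are broken.

The rule $\Pi$ is *calibrated* relative to $\mathcal P$ if
$$\Pr(Y\in\cdot\mid R\text{ is announced})\in R$$
for all $\Pr\in\mathcal P$ and all $R$ announced with positive probability under $\Pr$. The same definitions apply to *randomized* update rules, which on observing $x$ announce one of finitely many sets $R$, with probabilities $t_R(x)$. Update rules are deterministic unless we say otherwise.

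We call $\Pi'$ *narrower* than $\Pi$ if $\Pi'(\mathcal P,x)\subseteq\Pi(\mathcal P,x)$ for all $x$, and *strictly narrower* if, in addition, some inclusion is strict. A calibrated rule is *sharply calibrated* if no strictly narrower rule is calibrated. Given a partition $\mathcal C$ of $\mathcal X$, *$\mathcal C$-conditioning* announces $Q_{\mathcal C(x)}$, where $\mathcal C(x)$ is the cell of $x$. A *generalized conditioning rule* chooses one such partition for each $\mathcal P$.

A small diameter gives no protection to ordinary conditioning, where the cells are singletons. The next example is of a familiar kind; see Herron, Seidenfeld, and Wasserman [1997] on dilation in neighborhood models.

**Example 2.1:** Let $X$ be uniform on $\{0,1\}\times\{1,\dots,n\}$, where $n\ge1/\epsilon$, and let $Y$ be its first coordinate. Let $\mathcal P$ consist of all distributions within total variation distance $\epsilon/2$ of this one. The task is to guess $Y$ under 0/1 loss. Guessing the first coordinate has worst-case loss at most $\epsilon/2$. But the value of $Y$ at any one $x$ can be changed without leaving $\mathcal P$, so $Q_{\{x\}}=\Delta(\mathcal Y)$. An agent who conditions on $x$ therefore tosses a coin, and has loss $1/2$. ∎

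Here the cure is obvious: condition only on the first coordinate. The question is how good a cure is available in general.

## 3 A LOWER BOUND FOR ALL CALIBRATED RULES

**Theorem 3.1:** *For all integers $m\ge2$ and $k\ge1$ and all $\epsilon\in(0,1]$, there are a finite set $\mathcal X$, a closed convex set $\mathcal P$ of diameter at most $\epsilon$ and dimension at most $k$, and a loss function $L$ such that*

*(a) all members of $\mathcal P$ have the same marginal on $\mathcal X$ and the same marginal on $\mathcal Y$;*

*(b) every decision rule based on a calibrated, possibly randomized, update rule has excess loss at least*
$$\frac{1}{6480}\min\{k\epsilon,\ \epsilon^{2/m}\}.$$

Note that $L$ is fixed before the update rule is chosen, and that the rule may announce sets of any shape.

Our constructions use a *safe* action $a_0$, whose loss is always $1/2$. An agent who follows a plan can do better than this. A calibrated agent never finds a reason to try.

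**Lemma 3.2:** *Suppose that $L(y,a_0)=1/2$ for all $y$, and that for every nonzero $t:\mathcal X\to[0,1]$ there is some $\Pr\in\mathcal P$ with*
$$E_{\Pr}\big[t(X)\,(L(Y,a)-\tfrac12)\big]>0\quad\text{for all }a\ne a_0 .$$
*Then every decision rule based on a calibrated, possibly randomized, update rule always chooses $a_0$.*

**Proof:** Let $R$ be a set that is sometimes announced, and take $t=t_R$. By calibration, $R$ contains a distribution under which every $a\ne a_0$ has expected loss above $1/2$. So $a_0$ is the only minimax randomized action for $R$. ∎

If $m=2$ or $k=1$, the minimum in Theorem 3.1 equals $\epsilon$. The following example covers these cases.

**Example 3.3:** Let $\gamma=\epsilon/8$, $\mathcal X=\{-1,0,1\}$, and $\mathcal Y=\{-1,1\}$. (If $m>2$, add outcomes of probability 0 on which every action has loss $1/2$.) Besides $a_0$, there are two actions $u=\pm1$, with
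$$L(y,u)=\tfrac12+\tfrac13\phi_u(y),\qquad \phi_u(y)=\tfrac12-uy.$$
Let $\mathcal P$ be the segment joining $\Pr_1$ and $\Pr_{-1}$. Under $\Pr_v$, the variable $X$ is uniform and the conditional expectations are as follows.

| | $x=v$ | $x=0$ | $x=-v$ |
|---|---|---|---|
| $Y$ | $v(\frac12-\gamma)$ | $3\gamma v$ | $-v(\frac12+2\gamma)$ |
| $\phi_v(Y)$ | $\gamma$ | $\frac12-3\gamma$ | $1+2\gamma$ |
| $\phi_{-v}(Y)$ | $1-\gamma$ | $\frac12+3\gamma$ | $-2\gamma$ |

The first row defines $\Pr_v$ and shows that $Y$ is uniform. The diameter of $\mathcal P$ is $2\gamma\le\epsilon$.

Given a nonzero $t$, choose $v$ with $t(v)\ge t(-v)$. Each of the last two rows then has positive $t$-weighted sum, so Lemma 3.2 applies. On the other hand, choosing $u=x$ when $x\ne0$, and $a_0$ otherwise, has expected loss $\frac12-\frac\gamma9$ throughout $\mathcal P$. Thus the excess loss of a calibrated agent is at least $\epsilon/72$. ∎

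With more outcomes, there can be many observations, each calling for its own action. Merging observations then destroys the gain from these actions, while each single observation is rare enough to be spoiled by a tiny perturbation.

**Example 3.4:** Let $m\ge3$ and $k\ge2$. Put
$$r=m-2,\qquad \eta=\min\{k\epsilon,\epsilon^{2/m}\},\qquad\gamma=\eta/324,\qquad N=\max\{3,\lceil\eta/\epsilon\rceil\}.$$
Note that $N\le k+1$.

We take $\mathcal X$ to be a set of $N$ points of $[0,1]^r$ such that
$$\|x-x'\|_2^2\ge2\gamma r\quad\text{for }x\neq x'.\tag{1}$$
To see that there is one, take a maximal set satisfying (1). The balls of radius $\sqrt{2\gamma r}$ around its points cover the cube, and each has volume at most $(4\pi e\gamma)^{r/2}\le(\eta/9)^{r/2}$. So the set has at least $3^r\eta^{-r/2}$ points. This number is at least 3, and it is at least $\eta/\epsilon$ because $\eta^{m/2}\le\epsilon$.

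Let $\mathcal Y=\{1,\dots,r+2\}$. For $v\in\mathcal X$, put $s_v(x)=2\gamma(\mathbf 1[x=v]-1/N)$. Let $\Pr_v$ make $X$ uniform, with
$$\Pr{}_v(Y=i\mid X=x)=\frac{x_i}{4r}\quad(i\le r),\qquad \Pr{}_v(Y=r+1\mid X=x)=\frac{1+\|x\|_2^2/r+s_v(x)}4 .$$
These numbers are nonnegative and sum to less than 1. The remaining probability goes to $r+2$.

Let $\mathcal P$ be the convex hull of the $\Pr_v$. Its dimension is at most $N-1\le k$, and its diameter is $\gamma/N\le\epsilon$. Since $\sum_xs_v(x)=0$, the marginal on $\mathcal Y$ does not depend on $v$.

Besides $a_0$, there is one action for each $u\in\mathcal X$, with $L(y,u)=\frac12+\frac1{20}\phi_u(y)$, where
$$\phi_u(y)=\frac{\|u\|_2^2}r-1-\gamma+4\cdot\mathbf 1[y=r+1]-8\sum_{i\le r}u_i\mathbf 1[y=i].$$
Since $|\phi_u|\le10$, the losses lie in $[0,1]$. Substituting gives
$$E_{\Pr_v}[\phi_u(Y)\mid X=x]=\frac{\|u-x\|_2^2}r-\gamma+s_v(x).\tag{2}$$
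In particular, choosing $u=x$ has expected loss $\frac12-\frac\gamma{20}$ throughout $\mathcal P$.

Now let $t$ be nonzero, and let $v$ maximize $t$. By (1), (2), and $N\ge3$, for every $u\in\mathcal X$,
$$N\,E_{\Pr_v}[t(X)\phi_u(Y)]=2\gamma t(v)+\sum_xt(x)\Big(\frac{\|u-x\|_2^2}r-\gamma-\frac{2\gamma}N\Big)\ge2\gamma t(v)-\frac53\gamma t(u)>0 .$$
So Lemma 3.2 applies, and a calibrated agent has excess loss at least $\gamma/20=\eta/6480$. ∎

Examples 3.3 and 3.4 together prove Theorem 3.1.

The effect also occurs for ordinary neighborhoods. In Example 3.4, take $k\ge1/\epsilon$ and enlarge $\mathcal P$ to the total variation ball of radius $\epsilon$ around one of its members. Lemma 3.2 still applies, and the worst-case loss of the rule $u=x$ grows by at most $\epsilon$. The excess loss is therefore at least $\epsilon^{2/m}/6480-\epsilon$.

## 4 A SHARPLY CALIBRATED RULE THAT MEETS THE BOUND

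**Theorem 4.1:** *There are an absolute constant $C$ and a generalized conditioning rule $\Pi$ with the following properties. If $\mathcal P$ is closed and convex, with diameter $\epsilon$ and dimension $k$, then*

*(a) $\Pi$ is sharply calibrated relative to $\mathcal P$;*

*(b) for every loss function with values in $[0,1]$, every decision rule based on $\Pi$ has excess loss at most*
$$\min\{5k\epsilon,\ 13\epsilon^{1/m},\ Cm^5\epsilon^{2/m}\}.$$

Neither the number of observations nor the number of actions appears in the bound.

Define the *price of calibration* for $\mathcal P$ as the infimum, over calibrated update rules, of the supremum of the excess loss over loss functions and decision rules based on the update rule. Let $p(m,k,\epsilon)$ be its supremum over all finite $\mathcal X$ and all closed convex $\mathcal P$ of dimension at most $k$ and diameter at most $\epsilon$. Theorems 3.1 and 4.1 give the following.

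**Corollary 4.2:** *For each fixed $m\ge2$, uniformly in $k\in\{1,2,\dots,\infty\}$ and $\epsilon\in(0,1]$,*
$$p(m,k,\epsilon)=\Theta\big(\min\{k\epsilon,\epsilon^{2/m}\}\big).$$
*If $m$ may vary as $\epsilon\to0$, then $p(m,\infty,\epsilon)\to0$ if and only if $m=o(\log(1/\epsilon))$.*

The rest of this section sets out the steps leading to Theorem 4.1. Their proofs are in the appendix. If $\epsilon=0$, ordinary conditioning suffices, so assume that $\epsilon>0$.

By convexity, we can fix $\Pr^0\in\mathcal P$ whose marginal $\mu$ on $\mathcal X$ is everywhere positive. Let $q_x$ and $q_S$ be the distributions of $Y$ under $\Pr^0$ given $X=x$ and given $X\in S$. Identify a randomized action with its vector of losses, and let $K_L\subseteq[0,1]^m$ be the polytope of these vectors. For any compact convex $K\subseteq\mathbb R^m$, the *regret* of $f\in K$ at $q$ is
$$\rho_K(q,f)=q\cdot f-\min_{f'\in K}q\cdot f'.$$
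We say that $f$ is *optimal* for $q$ if its regret is 0. The cost of acting on $q'$ when $q$ is true is
$$D_L(q,q')=\max\{\rho_{K_L}(q,f): f\in K_L\text{ is optimal for }q'\}.$$

**Definition 4.3:** A partition $\mathcal C$ is *$\beta$-accurate* if
$$\sum_x\mu(x)D_L(q_x,q'_x)\le\beta$$
for every loss function $L$ and every choice of $q'_x\in\overline Q_{\mathcal C(x)}$, $x\in\mathcal X$. ∎

The choice of $q'_x$ may vary within a cell. This is what lets the guarantee survive when the rule is made narrower.

**Lemma 4.4:** *If $\mathcal C$ is $\beta$-accurate, then every decision rule based on an update rule narrower than $\mathcal C$-conditioning has excess loss at most $\beta+\epsilon$. Moreover, some such update rule is sharply calibrated and is $\mathcal C'$-conditioning for a partition $\mathcal C'$.*

Theorem 4.1 follows by applying Lemma 4.4 to the best of the partitions below.

**Proposition 4.5:**

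*(a) The partition into singletons is $4k\epsilon$-accurate.*

*(b) There is a $12\epsilon^{1/m}$-accurate partition.*

*(c) If $m=2$, there is a $22\epsilon$-accurate partition.*

*(d) If $m\ge3$, there is a $7\Gamma\epsilon^{2/m}$-accurate partition, where $\Gamma=10^8m^5$.*

Part (d) is the main one. Part (b) groups observations for which the $q_x$ are close in a fixed norm. To double the exponent, we use a notion of closeness that varies with $x$ and adapts to $\mu$.

Let $B\subseteq\mathbb R^m$ be the Euclidean ball of radius $\sqrt m$ around the origin, and let
$$\mathcal K=\{K_0+B:\ K_0\subseteq[0,1]^m\text{ is nonempty, compact, and convex}\}.$$
The *cap* of $K$ at $q$ of depth $h$ is $K(q,h)=\{f\in K:\rho_K(q,f)\le h\}$. For a compact set $A$, put $w_A(v)=\max_{f,f'\in A}v\cdot(f-f')$. We say that $q'$ is *$(K,h)$-close* to $q$ if
$$w_{K(q,h)}(q-q')\le\frac h{2m}.$$
Think of $K$ as an artificial decision problem. Closeness then says that $q$ and $q'$ nearly agree on all comparisons between actions that are nearly optimal for $q$. The next lemma says that one artificial problem controls all real ones.

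**Lemma 4.6:** *For every $U\subseteq\mathcal X$ and $h\in(0,1]$, there is some $K\in\mathcal K$ with the following property. If $U'\subseteq U$, and $q'_x\in\Delta(\mathcal Y)$ is $(K,h)$-close to $q_x$ for all $x\in U'$, then for every loss function $L$,*
$$\sum_{x\in U'}\mu(x)D_L(q_x,q'_x)\le h\,\mu(U).$$

The second ingredient says that, whatever $K$ is, most observations can be placed in cells that remain close to them even after dilation.

**Lemma 4.7:** *Let $m\ge3$, $U\subseteq\mathcal X$, $h\in(0,1]$, and $K\in\mathcal K$. There is a family of disjoint nonempty subsets of $U$ such that*

*(a) if $S$ is in the family and $x\in S$, then every element of $\overline Q_S$ is $(K,h)$-close to $q_x$;*

*(b) the set $V$ of uncovered elements of $U$ satisfies $\mu(V)\le\epsilon(\Gamma/h)^{m/2}$.*

The partition of Proposition 4.5(d) is obtained by applying these two lemmas repeatedly to the uncovered observations, doubling $h$ each time.

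## 5 DISCUSSION

GH's results leave open whether calibration and minimax optimality are at least approximately compatible. For bounded losses and a fixed number of outcomes, they are compatible to order $\epsilon^{2/m}$ and in general no better. Randomizing the update, widening the announced sets, and knowing the loss function in advance do not improve the worst-case order.

It is natural to ask whether it would suffice for $\mathcal P$ to be close to a rectangular set (GH's condition $\mathcal P=\langle\mathcal P\rangle$), rather than to a single distribution. It would not. For binary $X$ and $Y$, the set $\{\Pr:\Pr(X\ne Y)\le\epsilon\}$ is within $\epsilon$ of the rectangular set $\{\Pr:\Pr(X=Y)=1\}$. For each $y$, it contains a distribution under which $Y=y$ surely and both observations have positive probability. So every set announced by a calibrated rule contains both point masses, and the excess 0/1 loss is at least $1/2-\epsilon$.

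Merging observations has also been studied for a single distribution. Kartowsky and Tal [2017] show that $n$ cells suffice to preserve mutual information to within $O(n^{-2/(m-1)})$, matching a lower bound of Tal [2017]. In our problem there is no limit on the number of cells. The obstacle is dilation, whose cost depends on the mass of a cell and on the actions that are nearly optimal there.

Our geometric tools have a long history. Adding a ball to a convex body to control its caps goes back to Dudley [1974] and Bronshtein and Ivanov [1975]. The symmetric bodies in the proof of Lemma 4.7 are the regions of Macbeath [1952]. The counting argument is in the spirit of the cap coverings of Bárány and Larman [1988] and Naszódi, Nazarov, and Ryabogin [2017]. Lemma 4.6 is proved by maximizing an average log-volume, in analogy with the log-determinant argument of Kiefer and Wolfowitz [1960].

Two questions remain. We do not know whether the factor $m^5$ can be removed, and we do not give an efficient algorithm for finding the sharply calibrated rule.

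## APPENDIX: PROOFS

### A.1 Basic estimates

If $f$ is optimal for $q$ and $f'$ is optimal for $q'$, then $q'\cdot(f'-f)\le0$, so
$$\rho_{K_L}(q,f')\le(q-q')\cdot(f'-f).\tag{3}$$
In particular, $D_L(q,q')\le\|q-q'\|_1$. Clearly, also $D_L\le1$.

Let $q'\in Q_S$ arise from $\Pr\in\mathcal P$, and put $d_y=\Pr^0(X\in S,Y=y)-\Pr(X\in S,Y=y)$. Then
$$\mu(S)(q_S-q')=d-\Big(\sum_yd_y\Big)q'.\tag{4}$$
The right side has $\ell_1$ norm at most
$$\|d\|_1+|\Pr{}^0(X\notin S)-\Pr(X\notin S)|\le\|\Pr{}^0-\Pr\|_1 .$$
Hence
$$\|q_S-q'\|_1\le\frac{2\epsilon}{\mu(S)}\quad\text{for all }q'\in\overline Q_S.\tag{5}$$

We also use the standard fact that, in an $n$-dimensional normed space, a ball of radius $a$ can be covered by at most $(1+2a/b)^n$ balls of radius $b$.

**Proof of Lemma 4.4:** Let $\delta$ be based on a rule narrower than $\mathcal C$-conditioning. By the minimax theorem, $\delta(x)$ is optimal for some $q'_x$ in the closed convex hull of the announced set, and this hull lies in $\overline Q_{\mathcal C(x)}$. Therefore
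$$E_{\Pr^0}[L_\delta]\le\min_{\delta'}E_{\Pr^0}[L_{\delta'}]+\beta\le\min_{\delta'}\max_{\Pr\in\mathcal P}E_{\Pr}[L_{\delta'}]+\beta .$$
Since $L_\delta$ takes values in $[0,1]$, replacing $\Pr^0$ on the left by any $\Pr\in\mathcal P$ adds at most $\epsilon$.

For the second claim, we follow GH. Conditioning on any partition is calibrated: given that $R$ is announced, the distribution of $Y$ is a mixture of elements of the convex set $R$. Among the finitely many partitions whose conditioning rules are narrower than $\mathcal C$-conditioning, choose one, $\mathcal C'$, whose rule is minimal. Suppose that a calibrated rule $\Pi$ were strictly narrower than $\mathcal C'$-conditioning. By the definition of calibration, conditioning on the level sets of $x\mapsto\Pi(\mathcal P,x)$ is narrower than $\Pi$. This contradicts minimality. ∎

**Proof of Proposition 4.5(a):** By Auerbach's lemma, every $k$-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm 1. Take such a basis $b_1,\dots,b_k$ of the span of $\mathcal P-\Pr^0$, with the $\ell_1$ norm. The coordinates of each $\Pr^0-\Pr$ are at most $2\epsilon$ in absolute value. The right side of (4) has norm at most $2\|d\|_1$, so
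$$\mu(x)\|q_x-q'_x\|_1\le4\epsilon\sum_{j}\sum_y|b_j(x,y)|\quad\text{for all }q'_x\in\overline Q_{\{x\}}.$$
Summing over $x$ gives $4k\epsilon$. ∎

**Proof of Proposition 4.5(b):** Let $b=5\epsilon^{1/m}$. If $b>1$, every partition will do. Otherwise, $\Delta(\mathcal Y)$ lies in an $(m-1)$-dimensional $\ell_1$ ball of radius 2, so it is covered by $n\le(5/b)^{m-1}=\epsilon^{1/m-1}$ balls of radius $b$. Assign each $x$ to a ball containing $q_x$, and let this define the cells. By (5),
$$\sum_x\mu(x)\|q_x-q'_x\|_1\le2b+2\epsilon n\le12\epsilon^{1/m}.\qquad∎$$

### A.2 Two outcomes

**Proof of Proposition 4.5(c):** Identify a distribution with the probability that it gives to the first outcome. Then (5) says that $\mu(S)|q_S-q'|\le\epsilon$ for $q'\in\overline Q_S$.

The function $H(q)=\min_{f\in K_L}(qf_1+(1-q)f_2)$ is concave and piecewise linear on $\mathbb R$, with slopes in $[-1,1]$. So the measure $\nu=-H''$ has mass at most 2. An action optimal for $q'$ is a supporting line of $H$ at $q'$, which gives
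$$D_L(q,q')\le\int|q-\theta|\,\mathbf 1[\theta\text{ lies between }q\text{ and }q']\,d\nu(\theta),$$
where "between" includes the endpoints. It thus suffices to find a partition such that, for every $\theta$ and every choice of $q'_x\in\overline Q_{\mathcal C(x)}$,
$$\sum_x\mu(x)|q_x-\theta|\,\mathbf 1[\theta\text{ lies between }q_x\text{ and }q'_x]\le11\epsilon.\tag{6}$$

*The partition.* Put $c_\theta(S)=\sum_{x\in S}\mu(x)|q_x-\theta|$ and $\sigma(S)=\min_\theta c_\theta(S)$. Write $\min S$ and $\max S$ for the extreme values of $q_x$ on $S$. Divide $\mathcal X$ into as few blocks $B_1,\dots,B_n$ as possible, subject to $\max B_i<\min B_{i+1}$ and $\sigma(B_i)\le2\epsilon$. Adjacent blocks cannot be merged, so
$$\text{there is no }\theta\text{ with both }c_\theta(B_i)\le\epsilon\text{ and }c_\theta(B_{i+1})\le\epsilon.\tag{7}$$

Say that $B_i$ *leans right* if $i<n$ and $c_\theta(B_i)\le\epsilon$ at $\theta=\max B_{i+1}$. Say that it *leans left* if $i>1$ and the same inequality holds at $\theta=\min B_{i-1}$.

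Suppose that $B_i$ leans right. If $B_{i+1}$ leaned right, (7) would fail at $\theta=\max B_{i+1}$. If $B_{i+1}$ leaned left, (7) would fail at any $\theta$ between the two blocks. By this and the symmetric argument, a block toward which another leans does not itself lean.

Attach each leaning block to a neighbor toward which it leans. Each resulting cell $S$ consists of a non-leaning block, its *core*, and at most two adjacent blocks. Evaluating $c_\theta(S)$ at a weighted median of the core shows that $\sigma(S)\le4\epsilon$. Since $\mu(S)|q_S-\theta|\le c_\theta(S)$ for all $\theta$, it follows that $c_{q_S}(S)\le2\sigma(S)\le8\epsilon$.

*Verification of (6).* Suppose that a cell $S$ with $\max S\le\theta$ makes a nonzero contribution. Then $q'_x\ge\theta$ for some $x\in S$, so
$$c_\theta(S)=\mu(S)(\theta-q_S)\le\epsilon .$$
The core $B_i$ of $S$ does not lean right, so either $i=n$ or $\theta<\max B_{i+1}$. Together with $\max B_i\le\theta$, this determines $i$. Hence such cells contribute at most $\epsilon$ in total. The same holds for cells with $\min S\ge\theta$.

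At most one cell has $\min S<\theta<\max S$. If $\mu(S)|q_S-\theta|\le\epsilon$, it contributes at most $c_\theta(S)\le c_{q_S}(S)+\epsilon\le9\epsilon$. Otherwise, all of $\overline Q_S$ lies strictly on the same side of $\theta$ as $q_S$. Then $\theta$ lies between $q_x$ and $q_S$ for every contributing $x$, and the contribution is at most $c_{q_S}(S)\le8\epsilon$. This proves (6). ∎

### A.3 Three or more outcomes

We use four facts about convex bodies in $\mathbb R^m$.

- **(F1)** Regret is additive under Minkowski combinations. For $a,b\ge0$, $f\in K$, and $f'\in K'$,
$$\rho_{aK+bK'}(q,af+bf')=a\rho_K(q,f)+b\rho_{K'}(q,f').$$
- **(F2)** If $0<h'\le h$, then $K(q,h')$ contains a translate of $(h'/h)K(q,h)$. To see this, shrink toward a point that is optimal for $q$.
- **(F3)** If $A$ is a convex body, $v\ne0$, and $[0,g]$ is the segment from $0$ to $g$, then
$$\operatorname{vol}(A+[0,g])\ge\operatorname{vol}(A)\Big(1+\frac{|v\cdot g|}{w_A(v)}\Big).$$
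Indeed, if $v\cdot g\neq0$, each chord of $A$ parallel to $g$ has length at most $\|g\|_2\,w_A(v)/|v\cdot g|$, and adding the segment lengthens it by $\|g\|_2$.
- **(F4)** If $z$ is the centroid of a convex body $A$, then $z-A\subseteq m(A-z)$ [Bonnesen and Fenchel 1987]. Hence $A-A\subseteq(m+1)(A-z)$.

**Proof of Lemma 4.6:** Choose $K\in\mathcal K$ to maximize
$$\Phi(K)=\sum_{x\in U}\mu(x)\log\operatorname{vol}K(q_x,h).$$
A maximizer exists. The family $\mathcal K$ is compact in the Hausdorff metric, by Blaschke's selection theorem. Cap volumes are positive on $\mathcal K$. They are also continuous, since along a convergent sequence the volume of the symmetric difference with the limit tends to 0 and the cutting hyperplanes converge. Write $A_x=K(q_x,h)$.

Now fix $L$, $U'$, and the $q'_x$. For $x\in U'$, let $R_x=D_L(q_x,q'_x)$. Choose $f_x\in K_L$ optimal for $q_x$, and $f'_x\in K_L$ optimal for $q'_x$ with regret $R_x$ at $q_x$. Put $g_x=f'_x-f_x$. By (3),
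$$(q_x-q'_x)\cdot g_x\ge R_x.\tag{8}$$
For $x\in U\setminus U'$, put $R_x=0$ and $g_x=0$.

For $0<\theta<h$, the body $K_\theta=(1-\theta)K+\theta(K_L+B)$ belongs to $\mathcal K$. By (F1), the cap $K_\theta(q_x,h)$ contains a translate of
$$(1-\theta)K(q_x,h-\theta R_x)+[0,\theta g_x].$$
By (F2), it therefore contains a translate of $\lambda_xA_x+[0,\theta g_x]$, where $\lambda_x=(1-\theta)(1-\theta R_x/h)\le1$.

If $R_x>0$, apply (F3) with $v=q_x-q'_x$. Closeness gives $w_{\lambda_xA_x}(v)\le h/(2m)$, so by (8),
$$\operatorname{vol}K_\theta(q_x,h)\ge\lambda_x^m\Big(1+\frac{2m\theta R_x}h\Big)\operatorname{vol}A_x .$$
This inequality is immediate if $R_x=0$. Since $\Phi(K_\theta)\le\Phi(K)$,
$$\sum_{x\in U}\mu(x)\Big[m\log(1-\theta)+m\log\Big(1-\frac{\theta R_x}h\Big)+\log\Big(1+\frac{2m\theta R_x}h\Big)\Big]\le0 .$$
Dividing by $m\theta$ and letting $\theta\to0$ gives $\sum_{x\in U}\mu(x)(R_x/h-1)\le0$, as required. ∎

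**Proof of Lemma 4.7:** Write $K=K_0+B$ and $A_x=K(q_x,h)$. Let $z_x$ be the centroid of $A_x$, and let
$$A'_x=z_x+\tfrac12(A_x-z_x).$$
This set lies in the interior of $A_x$. Put $Z=\bigcup_{x\in U}A'_x$. For $f\in Z$, define
$$U_f=\{x\in U:f\in A'_x\},\qquad M_f=\{g:f+g\in K\text{ and }f-g\in K\},$$
$$\|v\|_f=\max_{g\in M_f}v\cdot g,\qquad s(f)=\max_{g\in M_f}\|g\|_2 .$$
Since $f$ is interior to $K$, the set $M_f$ is a symmetric convex body. So $\|\cdot\|_f$ is a norm, and $\|v\|_f\le s(f)\|v\|_1$. Let $\omega$ be the volume of the Euclidean unit ball in $\mathbb R^m$.

*Step 1: local estimates.* We claim that, for $x\in U_f$,
$$\|q_x\|_f\le h,\tag{9}$$
$$w_{A_x}(v)\le2(m+1)\|v\|_f\quad\text{for all }v,\tag{10}$$
$$\operatorname{vol}A'_x\ge\tfrac18\,4^{-m}\,\omega\,h^{m/2}s(f).\tag{11}$$

For (9), note that if $g\in M_f$, then $0\le\rho_K(q_x,f-g)\le h-q_x\cdot g$.

For (10), convexity gives $f+\frac12(A_x-z_x)\subseteq A_x\subseteq K$. By (F4), the symmetric set $(A_x-A_x)/(2(m+1))$ is therefore contained in $M_f$.

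For (11), take $g\in M_f$ of length $s(f)$, with its sign chosen so that $q_x\cdot g\le0$. Then $A_x$ contains the segment from $f$ to $f+g$. By (F1), $A_x$ also contains a translate of the cap $B(q_x,h)$. Since $\|q_x\|_2\le1$, this contains a cap of $B$ of Euclidean height $h$. That cap contains a cylinder of height $h/2$ and radius $(\sqrt m\,h-h^2/4)^{1/2}\ge\sqrt h$. So $A_x$ contains an ellipsoid $E$ with one semi-axis $h/4$ and $m-1$ semi-axes $\sqrt h$. By (F3) with $v=g$,
$$\operatorname{vol}(E+[0,g])\ge\operatorname{vol}(E)\,\frac{s(f)}{2\sqrt h}=\tfrac18\,\omega\,h^{m/2}s(f).$$
By convexity, $A_x$ contains a translate of $\frac12(E+[0,g])$. Since $\operatorname{vol}A'_x=2^{-m}\operatorname{vol}A_x$, (11) follows.

*Step 2: the volume of $Z$.* Pick $c\in K_0$. Since $c-(1,\dots,1)\in K$, we have $\rho_K(q,c)\ge1$ for all $q\in\Delta(\mathcal Y)$. So every point of $(1-h)K+hc\subseteq K$ has regret at least $h$ at every $q_x$. Points of $A'_x$ have regret less than $h$ at $q_x$, so $Z$ is disjoint from this copy of $K$. As $K$ lies in a ball of radius $2\sqrt m$,
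$$\operatorname{vol}Z\le\big(1-(1-h)^m\big)\operatorname{vol}K\le mh\,\omega\,(2\sqrt m)^m.\tag{12}$$

*Step 3: the cells.* Let $\tau=1/(12m(m+1))$. Call a set $S$ *good* if there is some $f\in Z$ such that

- $S\subseteq U_f$;
- the points $q_x$, $x\in S$, lie in one $\|\cdot\|_f$-ball of radius $\tau h$; and
- $\mu(S)\ge2\epsilon s(f)/(\tau h)$.

Suppose that $S$ is good, $x\in S$, and $q'\in\overline Q_S$. The mean $q_S$ lies in the same ball as $q_x$, so $\|q_x-q_S\|_f\le2\tau h$. By (5),
$$\|q_S-q'\|_f\le\frac{2\epsilon s(f)}{\mu(S)}\le\tau h .$$
Hence, by (10), $w_{A_x}(q_x-q')\le6(m+1)\tau h=h/(2m)$.

Take a maximal family of disjoint good sets. We have just shown that it satisfies (a).

*Step 4: the uncovered mass.* Fix $f\in Z$. By (9), the points $q_x$ with $x\in U_f$ can be covered by at most $(3/\tau)^m$ balls of radius $\tau h$ in the norm $\|\cdot\|_f$. By maximality, $V$ contains no good set, so
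$$\mu(V\cap U_f)\le\Big(\frac3\tau\Big)^m\frac{2\epsilon s(f)}{\tau h}.$$
When we divide this by the bound in (11), the factor $s(f)$ cancels. Using (12), we obtain
$$\begin{aligned}
\mu(V)&=\int_Z\ \sum_{x\in V\cap U_f}\frac{\mu(x)}{\operatorname{vol}A'_x}\,df\\
&\le mh\,\omega(2\sqrt m)^m\cdot\Big(\frac3\tau\Big)^m\frac{2\epsilon}{\tau h}\cdot\frac{8\cdot4^m}{\omega h^{m/2}}
=\frac{16m}\tau\Big(\frac{24\sqrt m}\tau\Big)^m\frac{\epsilon}{h^{m/2}} .
\end{aligned}$$
For $m\ge3$, we have $1/\tau\le16m^2$ and $16m/\tau\le256m^3\le20^m$. Thus
$$\mu(V)\le(7680\,m^{5/2})^m\,\epsilon\,h^{-m/2}\le\epsilon(\Gamma/h)^{m/2}.\qquad∎$$

**Proof of Proposition 4.5(d):** Let $h_j=2^j\Gamma\epsilon^{2/m}$ and $U_0=\mathcal X$. For $j=1,2,\dots$, as long as $h_j\le1$, proceed as follows. Take the body $K$ given by Lemma 4.6 for $U_{j-1}$ and $h_j$, and apply Lemma 4.7 to $U_{j-1}$, $h_j$, and $K$. Make the resulting sets cells of $\mathcal C$, and let $U_j$ be the uncovered set. Then
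$$\mu(U_j)\le\epsilon(\Gamma/h_j)^{m/2}=2^{-jm/2},$$
a bound that also holds for $j=0$. At the first $j\ge1$ with $h_j>1$, make $U_{j-1}$ one last cell, if it is nonempty. No loss function has been used in this construction.

Now fix $L$ and $q'_x\in\overline Q_{\mathcal C(x)}$. By Lemmas 4.7(a) and 4.6, the cells formed at a stage $j$ with $h_j\le1$ contribute at most $h_j\mu(U_{j-1})$ to $\sum_x\mu(x)D_L(q_x,q'_x)$. The same bound holds at the last stage, because there $D_L\le1<h_j$. Since $m\ge3$, the total is at most
$$\sum_{j\ge1}h_j\,2^{-(j-1)m/2}=\frac{2\Gamma\epsilon^{2/m}}{1-2^{1-m/2}}\le7\Gamma\epsilon^{2/m}.\qquad∎$$
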